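# A memory–accuracy law for predefined-time differentiators with a time-varying derivative bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variable-gain differentiators recover, before a user-defined time, the derivatives of a noise-free signal with $|y^{(n+1)}(t)|\le L(t)$ and $|\dot L|\le ML$. We ask how close a differentiator can stay to the optimal worst-case error, at every instant after that time, when the noise amplitude is only known to lie in a range of ratio $R$. With unlimited memory, at most a factor of two is lost. We prove that with $d$ states depending continuously on the input, the least loss for the worst $L$ is $\exp\big((\log R)^{\Theta(1/d)}\big)$ as $R\to\infty$, for every order $n$ and every fixed $d\ge 8n+9$. The upper bound is constructive and holds for every locally integrable $L$ known in advance. The lower bound holds for a single smooth bounded $L$ with $|\dot L|\le ML$, and it also covers Filippov systems. For this $L$, no finite-dimensional differentiator of these types is within a constant factor of optimal at all small noise levels. If $L$ is only supplied in real time, the worst-case loss grows at least as a power of $R$.

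## 1. Introduction

When $|y^{(n+1)}|$ is bounded by a constant, Levant's differentiator [2] is exact without noise and, after a transient, has an error of optimal order at every noise amplitude. It does not need to know that amplitude, and it has only $n+1$ states.

Levant and Livne extended exact differentiation to a time-varying bound $L(t)$ [3], with global convergence when $|\dot L|\le ML$ [4]. Aldana-López et al. [1] redesigned the first-order algorithm so that it converges before a predefined time $T_c$, and left its behavior under noise for future work. An arbitrary-order version followed in [5].

The best possible accuracy has been studied for constant $L$. It is attained for first-order differentiation with a known noise amplitude in [8]. For an unknown amplitude, differentiators that are optimal among the exact ones are given in [6] for first order and in [7] for every order. These last two works place no restriction on memory.

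It is thus natural to ask whether some choice of time-varying gains and additional states restores, for a variable bound, the order-optimality that Levant's differentiator has for a constant one. We show that the answer is negative, even for the class of bounds in [1], and we determine the size of the unavoidable loss.

The contribution is three-fold.

- For every locally integrable $L$ known in advance, we construct a differentiator with $O(np)$ states that loses a factor $\exp\big(O(p(\log R)^{1/p})\big)$ over a noise range of ratio $R$.
- We construct one smooth $L$ with $|\dot L|\le ML$ for which every continuous or Filippov differentiator with $d$ states loses at least $\exp\big(c(\log R)^{1/(d+n+2)}\big)$ for large $R$.
- We show that the worst-case loss is at least $cR^{c/(d+1)}$ if a differentiator with $d$ continuous states learns $L$ only in real time.

We know of no earlier result relating the accuracy of variable-gain differentiators to their dimension. Three ideas are borrowed. The construction discards noise levels by consistency tests, in the spirit of Lepski [9], and reuses its registers by a multilevel checkpointing schedule (cf. [10]). The third result uses the Borsuk–Ulam theorem as in the theory of nonlinear widths [11]. The main lower bound requires a different argument, an induction on homology classes of reachable sets.

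Section 2 states the problem and collects the tools. Section 3 contains the three theorems. Section 4 compares them with existing algorithms, and Section 5 concludes.

**Notation:** The order $n\ge1$ is fixed, and polynomials have degree at most $n$. The Taylor polynomial of $y$ at $a$ is $\mathsf T_ay$. We write $[x]=\min\{1,\max\{0,x\}\}$ and $x_+=\max\{x,0\}$. Logarithms are in base two. The letters $c,C,C_1,C_2$ denote positive constants depending only on $n$.

## 2. Problem statement and preliminaries

### 2.1. Problem statement: accuracy under noise of unknown amplitude

For a locally integrable $L\ge0$, let $\mathcal Y_L$ be the set of signals on $[0,\infty)$ with $y^{(n)}$ locally absolutely continuous and $|y^{(n+1)}|\le L$ almost everywhere. The initial conditions are arbitrary. A differentiator causally maps the input $f=y+\eta$ to estimates $z_k(t)$ of $y^{(k)}(t)$. Define

$$\omega_k(t,N)=\sup\{|y^{(k)}(t)|:\ y\in\mathcal Y_L,\ |y|\le N\text{ on }[0,t]\}.$$

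The following facts are standard in optimal recovery [12]. No differentiator has worst-case error below $\omega_k(t,N)$ for $|\eta|\le N$, since both $y$ and $-y$ can produce the zero input. Differentiating an element $\hat y\in\mathcal Y_L$ closest to $f$ in the supremum norm on $[0,t]$ gives an error of at most $2\omega_k(t,N)$ without knowing $N$, since $(\hat y-y)/2$ competes in the supremum. Also, $\omega_k(t,2N)\le2\omega_k(t,N)$. Finally, the $n$-th difference with step $h/n$ and the mean value theorem give

$$\omega_n(t,N)\le(2n)^nNh^{-n}+\int_{t-h}^tL,\qquad 0<h\le t. \tag{1}$$

**Definition 1.** A differentiator *has $d$ states* if it has a causal state $\xi(t)\in\mathbb R^d$ such that:

1. for each $t$, the map $f\mapsto\xi(t)$ is continuous on $C[0,t]$;
2. two inputs that give the same $\xi(s)$ and agree on $[s,t]$, $t>s$, give the same $\xi(t)$ and $z(t)$.

This includes well-posed differential equations and sampled-data algorithms with continuous updates. The dependence on time and on the whole function $L$ is unrestricted.

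**Problem 1.** Given $L$, $T_c>0$, $\bar N>0$ and $R\ge2$, the *loss* of a differentiator is the least $\Gamma\in[1,\infty]$ such that

$$|z_k(t)-y^{(k)}(t)|\le\Gamma\,\omega_k(t,N),\qquad k=0,\dots,n, \tag{2}$$

for all $t\ge T_c$, $N\in[\bar N/R,\bar N]$, $y\in\mathcal Y_L$ and $|\eta|\le N$. Determine how small the loss can be with $d$ states.

### 2.2. Windows adapted to the bound

Extend $L$ to negative times by a positive constant, and extend $y$ by $\mathsf T_0y$. Let

$$g_a(t)=\frac1{n!}\int_a^t(t-u)^nL(u)\,du\quad(t\ge a),\qquad g_a(t)=0\quad(t<a).$$

Let $\sigma(t,N)$ be the largest $a$ with $g_a(t)=N$, and put $H(t,N)=t-\sigma(t,N)$. The function $\sigma$ is nondecreasing in $t$ and nonincreasing in $N$. By local integrability, $H(\cdot,N)$ has a positive lower bound on bounded intervals.

We say that $e$ is *dominated* by $G$ at $t$ if $|e^{(k)}(t)|\le G^{(k)}(t)$ for $k=0,\dots,n$. By Taylor's formula, domination persists as long as $|e^{(n+1)}|\le G^{(n+1)}$. In particular, $y-\mathsf T_ay$ is dominated by $g_a$ from time $a$ on. A polynomial $P$ is *$\Gamma$-accurate at $(t,N)$* if $P-y$ is dominated by $\Gamma g_{\sigma(t,N)}$ at $t$.

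**Lemma 1.** *Let $t>0$, $\sigma=\sigma(t,N)$, $H=H(t,N)$ and $0\le k\le n$. Then*

$$\frac{n!}{(n-k)!}NH^{-k}\le g_\sigma^{(k)}(t)\le\omega_k(t,N), \tag{3}$$

$$g^{(k)}_{\sigma(t',N)}(t)\le(2^n+1)\,g_\sigma^{(k)}(t)\qquad\text{for }t-H/2\le t'\le t. \tag{4}$$

*Proof.* The first inequality in (3) follows from $(t-u)^{n-k}\ge H^{-k}(t-u)^n$ on $[\sigma,t]$. The second holds because $g_\sigma\in\mathcal Y_L$ and $0\le g_\sigma\le N$ on $[0,t]$.

For $u\le\sigma$ we have $(t-u)^{n-k}\le2^nH^{-k}(t'-u)^n$. The interval $[\sigma(t',N),\sigma]$ therefore contributes at most $2^n\frac{n!}{(n-k)!}NH^{-k}$ to the left side of (4). Now apply (3). ∎

### 2.3. A linear differentiator for a known noise level

Fix $N>0$ and $b_0>0$. With $\sigma_l=\sigma(b_l,N)$ and $H_l=b_l-\sigma_l$, define the update times recursively by

$$g_{\sigma_l}(b_{l+1})=4^nN.$$

**Lemma 2.**

*(a) We have $H_{l+1}/2<b_{l+1}-b_l\le3H_l$, $b_l\to\infty$, and $g_{\sigma_l}(b_{l+2})\le CN$.*

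*(b) If polynomials $\Delta_l$ satisfy $|\Delta_l^{(k)}(b_l)|\le NH_l^{-k}$ for all $k$, then*

$$\sum_{l:\ \sigma_l\ge a,\ b_l\le t}|\Delta_l^{(k)}(t)|\le2g_a^{(k)}(t).$$

*Proof.* (a) By (3), $g_{\sigma_l}(b_l+x)\ge N(1+x/H_l)^n$ for $x\ge0$, which gives $b_{l+1}-b_l\le3H_l$. If $b_{l+1}-b_l\le H_{l+1}/2$, then (4) would give $4^n\le2^n+1$, which is false. The lower bound on $H$ now implies $b_l\to\infty$. For $u\le\sigma_{l+1}$ we have $b_{l+2}-u\le4(b_{l+1}-u)$. Hence $g_{\sigma_l}(b_{l+2})\le(16^n+4^n)N$.

(b) Put $\sigma_l'=\sigma(b_l,N/2)$ and $G_l=g_{\sigma_l}-g_{\sigma_l'}$. As in (3), $G_l^{(k)}(b_l)\ge NH_l^{-k}/2$. Thus $2G_l$ dominates $\Delta_l$ from $b_l$ on.

Both $G_l$ and $g_{\sigma'_l}$ equal $N/2$ at $b_l$. Since $(b_{l+1}-u)/(b_l-u)$ increases with $u<b_l$, we get $g_{\sigma_l'}(b_{l+1})\ge G_l(b_{l+1})$. These two numbers add up to $4^nN$, so $g_{\sigma_l'}(b_{l+1})\ge N$ and $\sigma_l'\le\sigma_{l+1}$. The intervals $[\sigma_l,\sigma_l']$ therefore do not overlap, and $\sum G_l^{(k)}(t)\le g_a^{(k)}(t)$. ∎

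The *filter of level $N$* stores two polynomials $(P,Q)$. For each $l\ge1$, its *nodes* are the $n+1$ equally spaced points of $[b_l-H_l/2,b_l]$, including the endpoints. They all lie after $b_{l-1}$. At a node $t$, the filter adds $(f(t)-P(t))\ell_t$ to $Q$, where $\ell_t$ is the Lagrange polynomial of that node. At $t=b_l$ it then replaces $(P,Q)$ by $(P+Q,0)$. The *residual* is $f(t)-P(t)$, evaluated before any update at $t$.

**Lemma 3.** *Let $|\eta|\le N$. Start the filter at $s\ge b_0$ from $(P,0)$, where $P$ is $\Gamma$-accurate at $(s,N)$ and $\Gamma\ge1$. Then all later residuals are bounded by $C_2\Gamma N$.*

*Proof.* Let $b_l\le s<b_{l+1}$. By Lemma 2(a), $|P-y|\le\Gamma g_{\sigma_l}\le C\Gamma N$ on $[s,b_{l+2}]$. The possibly incomplete correction made at $b_{l+1}$ is therefore bounded by $C\Gamma N$ on $[b_{l+1},b_{l+2}]$.

For $i\ge l+2$, the polynomial adopted at $b_i$ interpolates $f$ at the corresponding nodes. Since $|f-\mathsf T_{\sigma_i}y|\le(4^n+1)N$ on $[b_i-H_i/2,b_{i+1}]$, Lagrange's formula bounds its residual by $CN$ until $b_{i+1}$. ∎

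### 2.4. Time-scale transformations and bounds made of spikes

Shifting time, stretching it by $\lambda$, and multiplying signals and noise by $\epsilon$ preserves the ratios in (2). It multiplies $L$ by $\epsilon\lambda^{-n-1}$ and divides $|\dot L|/L$ by $\lambda$. We may therefore prove lower bounds in normalized units, in which the differentiator starts before time $-1$.

Consider finitely many *spikes*, with times $\theta_i\in[0,T]$ and masses $\mu_i\ge0$. A *spike signal* is a function

$$y(t)=\sum_iv_i\frac{(t-\theta_i)_+^n}{n!},\qquad|v_i|\le\mu_i.$$

Fix a smooth $\varphi>0$ with integral one and $|\varphi'|\le\varphi$, proportional to $e^{-|t|}$ for $|t|\ge1$. Set $L^\kappa(t)=\sum_i\mu_i\kappa\varphi(\kappa(t-\theta_i))$, so that $|\dot L^\kappa|\le\kappa L^\kappa$.

**Lemma 4.** *Let $\kappa\ge1$ be large enough in terms of $n$, $T$ and an upper bound on the total mass. Let $L\ge L^\kappa$ with $\int_0^T(L-L^\kappa)\le1/2$. Suppose that (2) holds on $[0,T]$ for all noise levels in $[2,2N^*]$, and put $\Gamma'=2(4n)^n\Gamma$.*

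*Let $t\le T$ be at distance at least one from all spikes, $1\le h\le t$, and $1\le N\le N^*$. If $y$ is a spike signal and $|f-y|\le N$ up to time $t$, then*

$$|z_n(t)-y^{(n)}(t)|\le\Gamma'\,(Nh^{-n}+\mu+1), \tag{5}$$

*where $\mu$ is the mass of the spikes in $[t-h,t]$. This remains true if $z_n(t)$ is changed by at most one.*

*Proof.* Let $\tilde y$ vanish until time $-1$ and satisfy $\tilde y^{(n+1)}=\sum v_i\kappa\varphi(\kappa(\cdot-\theta_i))$ afterwards. It is admissible. As $\kappa\to\infty$, $\tilde y^{(n)}\to y^{(n)}$ in $L^1[-1,T]$, and uniformly at distance at least one from the spikes. Both limits are uniform in the data of the lemma. For large $\kappa$ we thus have

$$|\tilde y-y|\le1\ \text{ up to time }T,\qquad|\tilde y^{(n)}(t)-y^{(n)}(t)|\le1,\qquad\int_{t-h/2}^tL\le\mu+1.$$

Apply (2) to $\tilde y$ with noise level $2N$, and (1) with window $h/2$. The left side of (5) is then at most $\Gamma(2(4n)^nNh^{-n}+\mu+1)+1$. Both claims follow from $\Gamma+2\le\Gamma'$. ∎

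### 2.5. Čech homology

We write $\check H_\nu$ for Čech homology with coefficients in $\mathbb Z_2$. On compact metric pairs it is homotopy invariant, exact, and invariant under relative homeomorphisms [13, Chs. IX–X]. Consequently, triples have natural exact sequences, and for compact sets with $Y\subset U\cap V$ the Mayer–Vietoris sequence

$$\check H_\nu(U\cap V,Y)\to\check H_\nu(U,Y)\oplus\check H_\nu(V,Y)\to\check H_\nu(U\cup V,Y) \tag{6}$$

is exact. For compact pairs in $\mathbb R^D$, the groups vanish when $\nu>D$. A point of $X$ defines a nonzero class in $\check H_0(X)$.

## 3. Main results

### 3.1. A differentiator with subpolynomial loss

**Theorem 1.** *Let $L\ge0$ be locally integrable and known in advance. For all $T_c,\bar N>0$, $R\ge2$ and integers $p\ge1$, there is a sampled-data differentiator with $d=(2n+2)(p+3)+1$ states whose loss satisfies*

$$\log\Gamma\le Cp(\log R)^{1/p}.$$

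*Its sampling times are locally finite and independent of the input.*

*Proof.* We first describe and analyze a bank of about $\log R$ filters. We then show that $p+3$ registers suffice to run it.

*Part 1: the algorithm.* Let $J=\lceil\log R\rceil$ and $N_j=2^j\bar N/R$ for $0\le j\le J$. Write each $j$ with $p$ digits in base $B=\lceil(J+1)^{1/p}\rceil$, and let $s(j)$ be its digit sum. For $j\ge1$, obtain the *parent* $\pi(j)$ by lowering the last nonzero digit by one. Put $\pi(0)=-1$. Let $\Gamma_j=A^{1+s(j)}$, with $A\ge1$ to be chosen.

Choose $b_0\in(0,T_c]$ with $g_0(b_0)<N_0$. Extend $L$ to negative times by a constant so large that $g_{-b_0}(0)\ge N_J$. For $N\in[N_0,N_J]$ we then have $\sigma(t,N)\ge-b_0$ for $t\ge0$, and $b_0\le H(b_0,N)\le2b_0$.

Let $P^0$ interpolate $f$ at $n+1$ equally spaced points of $[b_0/2,b_0]$. If $|\eta|\le N$, then $|f-\mathsf T_0y|\le2N$ there. By Lagrange's formula and (3), $P^0$ is $C$-accurate at $(b_0,N)$.

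Choose a locally finite sampling grid that contains the nodes of all levels $N_j$. Require also that, for each $t\ge b_0$, it meets every subinterval of $[(t-b_0)/2,t]$ of length $H(t,N_0)/(4n+4)$. This is possible because $H(\cdot,N_0)$ is locally bounded below.

At $b_0$, set every $(P_j,Q_j)$ to $(P^0,0)$, and set a real counter $\gamma$ to zero. At each later sampling time, do the following.

1. With residuals $w_j=f(t)-P_j(t)$, set
$$\gamma\leftarrow\max\Big\{\gamma,\ \max_j\,(j+1)\Big[\frac{|w_j|}{\Gamma_jN_j}-1\Big]\Big\}.$$
2. Update each $(P_j,Q_j)$ as the filter of level $N_j$.
3. For $j=1,\dots,J$ in this order, with $\chi_j=[\pi(j)+1-\gamma]$, set
$$(P_j,Q_j)\leftarrow(1-\chi_j)(P_j,Q_j)+\chi_j(P_{\pi(j)},0).$$

The output is $z_k(t)=\sum_j(1-|j-\gamma|)_+P_j^{(k)}(t)$.

Call level $j$ *active* if $\gamma<j+1$. All sampled residuals of an active level have so far been at most $2\Gamma_jN_j$. Moreover, $\chi_j>0$ only when $\pi(j)$ is active.

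*Part 2: active levels are accurate even if the noise exceeds their level.* We claim that there is $C_1$ such that the following holds whenever $A\ge C_1$.

> If $j$ is active at $t\ge b_0$, $N_j\le N\le N_J$, and $|\eta|\le N$, then $P_j$ is $C_1\Gamma_j$-accurate at $(t,N)$.

We use induction on $j$. Every parent polynomial copied with positive weight at a time $s$ is then $\Gamma_j$-accurate at $(s,N)$, because $C_1\Gamma_{\pi(j)}\le\Gamma_j$.

Let $H=H(t,N)$, $t'=\max\{b_0,t-H/2\}$ and $a=\sigma(t',N)$. Denote by $P_{j,s}$ the polynomial held at time $s\in[t',t]$. It is the sum of two parts:

- a convex combination of $P_{j,t'}$ and the parent polynomials copied during $(t',s]$, in which the weight $\alpha_s$ of $P_{j,t'}$ is nonincreasing in $s$;
- the corrections $\Delta_l$ made in step 2 at times $b_l\in(t',s]$, each with a weight in $[0,1]$.

The residual bound gives $|\Delta_l^{(k)}(b_l)|\le C\Gamma_jN_jH_l^{-k}$. Also, $\sigma(b_l,N_j)\ge a$. Put $E=P_{j,t'}-\mathsf T_ay$. Lemma 2(b) and the accuracy of the parent show that

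$$P_{j,s}-y-\alpha_sE\quad\text{is dominated by }C\Gamma_jg_a\text{ from time }s\text{ on}. \tag{7}$$

If $t'=b_0$, then $E$ is dominated by $Cg_a$, by the accuracy of $P^0$. The claim follows from (7) and (4).

Otherwise $t'=t-H/2\ge(t-b_0)/2$. By (4), $g_a\le CN$ on $[t',t]$. At a sampling time $s\in(t',t]$, apply (7) to the polynomial held just before $s$. Its residual bound gives

$$\alpha_t|E(s)|\le\alpha_{s^-}|E(s)|\le C\Gamma_jN.$$

There are $n+1$ such sampling times at mutual distances at least $H/(4n+4)$. Lagrange's formula yields $\alpha_t|E^{(k)}(t)|\le C\Gamma_jNH^{-k}$. Together with (7), (3) and (4), this proves the claim. None of these constants depends on $A$ or $j$.

*Part 3: the counter does not pass the true level.* Take $C_1,C_2\ge1$, with $C_1$ at least the accuracy constant of $P^0$, and set $A=C_1C_2$. Suppose $|\eta|\le N_j$.

Step 2 is affine, so $(P_j,Q_j)$ is a convex combination of runs of the filter of level $N_j$. Each run starts from $P^0$ or from an active parent. By Part 2 with $N=N_j$, its starting polynomial is $(C_1\Gamma_j/A)$-accurate. Lemma 3 gives $|w_j|\le\Gamma_jN_j$, so level $j$ never increases $\gamma$.

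Given $N\in[\bar N/R,\bar N]$, let $j^*$ be the least index with $N\le N_{j^*}$. We have shown that $\gamma\le j^*$. The output is therefore a convex combination of active levels $j\le j^*$. Part 2 and (3) bound its error by

$$C_1\max_j\Gamma_j\ \omega_k(t,N_{j^*})\le2C_1A^{1+p(B-1)}\,\omega_k(t,N).$$

Since $B-1\le3(\log R)^{1/p}$, this is the stated loss.

*Part 4: storage.* With $\chi_0=0$, define after each step

$$\delta_j=[j+2-\gamma]\,\big((P_j,Q_j)-\chi_j(P_{\pi(j)},0)\big)\in\mathbb R^{2n+2}.$$

This vector vanishes unless $\pi(j)<\gamma<j+2$.

A point $x$ lies in at most $p+3$ of the intervals $(\pi(j)-1,j+2)$. Indeed, at most three of them have $j<x+1$. The others satisfy $x+1\in(\pi(j),j]$, which happens for at most one $j$ for each of the $p$ possible lengths $j-\pi(j)$. We can thus color the intervals with $p+3$ colors so that intervals of the same color are disjoint. Store $\gamma$ and, for each color, the sum of its vectors $\delta_j$.

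If $j$ is active, then $\delta_j$ equals $[\gamma-\pi(j)+1]$ times the register of its color, and $(P_j,Q_j)=\delta_j+\chi_j(P_{\pi(j)},0)$. Use these formulas, in increasing order of $j$, to decode all levels. Inactive levels may receive wrong values. These affect neither $\gamma$, nor any active level, nor the output.

Decoding, performing steps 1–3, and encoding again is a continuous map of the stored vector and the sample. Before $b_0$, one register accumulates $P^0$. Definition 1 is therefore satisfied. ∎

**Remark 1.** The algorithm is not exact by itself, but exactness can be added. Let $z^e$ be the output of another differentiator, and project $z_k^e$ onto the interval with center $z_k$ and radius $\Gamma\omega_k(t,\bar N/R)$. The loss at most doubles. Without noise, the result is exact at every $t\ge T_c$ at which $z^e$ is exact.

### 3.2. The loss cannot be avoided

**Theorem 2.** *For every $M>0$ there is a smooth function $L$, with $0<L\le1$ and $|\dot L|\le ML$, that has the following property. For all $T_c,\bar N>0$, $R\ge2$ and $d\ge0$, every differentiator with $d$ states has a loss satisfying*

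$$\log\Gamma\ge c(\log R)^{1/(d+n+2)}-C_0, \tag{8}$$

*where $C_0$ depends only on $n$, $T_c$ and $\bar N$. This holds even if (2) is required only for $k=n$ and for signals with zero initial conditions.*

*The same bound holds for differentiators governed, for $t>T_c$, by*

$$\dot\xi\in F(t,\xi,f(t)),\qquad z=O(t,\xi,f(t)),\qquad\xi\in\mathbb R^d.$$

*Here $F$ is upper semicontinuous with nonempty compact convex values, $O$ is continuous, and all solutions are required to be forward complete and to satisfy (2).*

*Proof.* After a spike, the output must follow a small change of $f^{(n)}$ and reject a large one. The differentiator must therefore remember the value that $f^{(n)}$ had before the spike. We nest this situation more deeply than the dimension of the state allows.

*Part 1: the patterns.* Fix an integer $m\ge1$ and put $K=2^m-1$. A pattern $\mathcal P_j$ is an interval $[0,T_j]$, divided into segments and carrying spikes of total mass at most $W_j$. The pattern $\mathcal P_0$ has one segment and no spikes, and $T_0=W_0=1$. For $j\ge1$, define

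$$r=mW_{j-1},\qquad W=W_j=(K+2)r,\qquad\Theta=2^nWT_{j-1}^{n-1},$$

$$\tau_i=(1+\Theta T_{j-1})^i,\qquad h_1=3^nW\tau_m,\qquad h_2=12Wh_1.$$

The pattern $\mathcal P_j$ consists of:

- a spike of mass $Kr$ at $0$, followed by the segment $[0,h_2]$;
- a spike of mass $r$ at $h_2$, followed by the segment $[h_2,h_2+1]$;
- for $i=0,\dots,m-1$, a copy of $\mathcal P_{j-1}$ on $[h_2+\tau_i,h_2+\tau_{i+1}]$, stretched in time by $\Theta\tau_i$ with its masses unchanged;
- a final segment of length $4h_1$, whose midpoint is the *test time*.

We have $\log W_j\le3mj$ and $\log T_j\le nm\log T_{j-1}+Cjm^2$. Hence

$$\log T_j\le(Cm)^{j+1}. \tag{9}$$

Put $D=d+n$, and consider $\mathcal P_{D+1}$, with $T=T_{D+1}$. We use only inputs $f\in C^{n-1}$ that vanish before time $0$ and for which $f^{(n)}$ is a constant in $[0,W_{D+1}]$ on each segment. They form a compact family. Suppose that (5) holds for this family, with $N^*=T^n$, and that

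$$K>6\Gamma'. \tag{10}$$

We derive a contradiction in Parts 2 and 3.

From now on, a *state* is a reachable vector $x=(\xi,f,\dots,f^{(n-1)})\in\mathbb R^D$. Together with the later values of $f^{(n)}$, it determines all later states and outputs. The transition between segment endpoints is jointly continuous in the state and these values. This follows from Definition 1, because a continuous surjection between compact metric spaces is a quotient map.

*Part 2: two consequences of accuracy.* Consider an occurrence of $\mathcal P_j$ inside $\mathcal P_{D+1}$, with total stretch $\lambda\ge1$. Let $0\le s\le W_{D+1}-W_j$. An *$s$-play* is a choice of values of $f^{(n)}$ in $[s,s+W_j]$ on its segments.

A state at the start of the occurrence is *$s$-good* if there are an input $f$ leading to it and a spike signal $y$ using only earlier spikes, such that

- $f^{(n)}=y^{(n)}=s$ throughout the occurrence, and
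- $|f-y|\le\lambda^n$ up to the end of the occurrence.

Let $j\ge1$. To simplify the formulas, measure time from the start of the occurrence in units of $\lambda$, amplitudes in units of $\lambda^n$, and $n$-th derivatives relative to $s$. The quantity $Nh^{-n}$ is unchanged. The noise levels used below lie in $[1,T^n]$ in the original units. A play has *label* $q\in[0,K]$ if its value on the first segment is $qr$.

**Fact A.** *Let $0\le i<m$ and $q,q'\in[0,K]$ with $|q-q'|\le1$. A state reached at time $h_2+\tau_i$ from a $0$-good state, by a play with label $q$, is $q'r$-good for the next copy of $\mathcal P_{j-1}$.*

To see this, take the pair $(f,y)$ of the good state. Continue $f$ by the play until $h_2+\tau_i$, and by $f^{(n)}=q'r$ afterwards. Let $y^{(n)}$ jump by $qr$ at $0$ and by $(q'-q)r$ at $h_2$. These changes alter $(f-y)^{(n)}$ only on $[h_2,h_2+\tau_i]$, and by at most $W$. Within the occurrence, and for $u\ge\tau_i$, it follows that

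$$|f-y|\le1+W\tau_iu^{n-1}\quad\text{up to time }h_2+u. \tag{11}$$

For $u=\tau_{i+1}\le2\Theta T_{j-1}\tau_i$, the right side is at most $(\Theta\tau_i)^n$. This proves Fact A.

**Fact B.** *No state at time $h_2+\tau_m$ is reachable from $0$-good states both with label $0$ and with label $K$.*

Suppose otherwise, and continue both inputs with $f^{(n)}=0$. They produce the same output $z_n$ at the test time.

For label $0$, use the construction in (11) with $i=m$, $q'=0$ and $u=3h_1$. The discrepancy is at most $h_1^n$ up to the test time. The window of length $h_1$ contains no spike, so (5) gives $|z_n|\le2\Gamma'$.

For label $K$, let $y^{(n)}$ jump to $Kr$ at $0$ and stay there. Up to the test time, the discrepancy is at most $1+W(3h_1)^n\le(h_2/2)^n$. The window of length $h_2/2$ contains mass at most $2r$, so (5) gives $|z_n-Kr|\le\Gamma'(2+2r)$.

Thus $Kr\le\Gamma'(4+2r)\le6\Gamma'r$, contradicting (10). This proves Fact B.

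*Part 3: the homological induction.* For a set $X$ of states at the start of an occurrence, let $\mathcal RX$ be the set reached at its end by all $s$-plays. The plays form a convex set, so they all induce the same map in homology.

> **Claim.** Let $Y\subset X$ be compact sets of states at the start of an occurrence of $\mathcal P_j$, and let every state of $X\setminus Y$ be $s$-good. Then $\check H_\nu(X,Y)\to\check H_\nu(\mathcal RX,\mathcal RY)$ is zero for $\nu>D-j$.

For $j=0$ the groups vanish. Let $j\ge1$, normalize as in Part 2, and fix $\zeta\in\check H_\nu(X,Y)$.

At time $h_2+\tau_i$, let $Y_i$ be the set reached from $Y$ by all plays. For a closed interval $I\subset[0,K]$, let $E_i(I)$ be the union of $Y_i$ and the states reached from $X$ by plays with label in $I$. These plays form a convex set, so they send $\zeta$ to one class

$$\zeta_i(I)\in\check H_\nu(E_i(I),Y_i).$$

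We prove the following statement for $i=0,\dots,m$.

> $(\ast_i)$ For integers $0\le\alpha\le\beta\le K$ with $\beta-\alpha=2^i-1$, some class in $\check H_\nu(E_i(\alpha)\cap E_i(\beta),Y_i)$ maps to both $\zeta_i(\alpha)$ and $\zeta_i(\beta)$.

Statement $(\ast_0)$ is trivial. Assume $(\ast_i)$ with $i<m$, and let $\beta-\alpha=2^{i+1}-1$. Put $q=\alpha+2^i-1$ and

$$U=E_i(\alpha)\cap E_i(q),\qquad V=E_i(q+1)\cap E_i(\beta),\qquad Z=E_i([q,q+1]).$$

Let $u\in\check H_\nu(U,Y_i)$ and $v\in\check H_\nu(V,Y_i)$ be given by $(\ast_i)$. Both map to $\zeta_i([q,q+1])$ in $\check H_\nu(Z,Y_i)$. By exactness for the triple $(Z,U\cup V,Y_i)$,

$$u-v=\partial e\quad\text{in }\check H_\nu(U\cup V,Y_i)$$

for some $e\in\check H_{\nu+1}(Z,U\cup V)$.

By Fact A, every state of $Z\setminus Y_i$ is $qr$-good for the next copy of $\mathcal P_{j-1}$. Let $\mathcal R'$ denote reachability by the $qr$-plays of that copy. Their values lie in $[0,W]$. Since $\nu+1>D-(j-1)$, the Claim for $j-1$ shows that $e$ maps to zero in $\check H_{\nu+1}(\mathcal R'Z,\mathcal R'U\cup\mathcal R'V)$.

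By naturality of $\partial$, the images of $u$ and $v$ coincide in $\check H_\nu(\mathcal R'U\cup\mathcal R'V,\mathcal R'Y_i)$. By (6), their images on $\mathcal R'U$ and $\mathcal R'V$ come from a single class in $\check H_\nu(\mathcal R'U\cap\mathcal R'V,\mathcal R'Y_i)$. We have

$$\mathcal R'U\subset E_{i+1}(\alpha),\qquad\mathcal R'V\subset E_{i+1}(\beta),\qquad\mathcal R'Y_i\subset Y_{i+1}.$$

Under these inclusions, the images of $u$ and $v$ become $\zeta_{i+1}(\alpha)$ and $\zeta_{i+1}(\beta)$. This proves $(\ast_{i+1})$.

By Fact B, $E_m(0)\cap E_m(K)=Y_m$. Hence $(\ast_m)$ gives $\zeta_m(0)=0$, and the image of $\zeta$ remains zero after the final segment. The Claim is proved.

Now apply the Claim to $\mathcal P_{D+1}$ itself, with $\nu=0$ and $Y=\emptyset$. Let $X$ consist of the state produced by the zero input, which is $0$-good. The class of a point would map to zero, which is impossible. Thus (10) fails, and

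$$\Gamma\ge\frac{2^m-1}{12(4n)^n}. \tag{12}$$

*Part 4: a single bound $L$.* Enumerate the pairs $(m,d)$. For the $i$-th pair, take the function $L^\kappa$ of its pattern from Lemma 4, and transform it into a function $L_i$ as in Section 2.4.

Choose the amplitude so that the noise range $[2,2T^n]$ becomes $[1/(mT^n),1/m]$. Stretch time enough that $L_i\le2^{-i}$ and $|\dot L_i|\le ML_i$. Finally, shift the normalized interval $[-1,T]$ beyond time $m$ and far to the right of the earlier patterns. Since the tails decay exponentially, we can ensure the following, with each integral measured in the units of the pattern over which it is taken:

- the earlier functions together have integral at most $1/4$ over the new pattern;
- $L_i$ has integral at most $2^{-i-2}$ over each earlier pattern.

The sum $L=\sum_iL_i$ converges uniformly with all its derivatives. It satisfies $0<L\le1$, $|\dot L|\le ML$, and the hypotheses on $L$ in Lemma 4 for every pattern.

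Suppose that $m\ge m_0:=\max\{T_c,\bar N,1/\bar N\}$ and $R\ge m^2T^n$. Then the pattern lies after $T_c$ and its noise range lies in $[\bar N/R,\bar N]$, so (12) holds. By (9), the condition on $R$ is met by $m=\lfloor c(\log R)^{1/(d+n+2)}\rfloor$. This proves (8) when $m\ge m_0$. Otherwise (8) follows from $\Gamma\ge1$ by the choice of $C_0$.

*Part 5: differential inclusions.* Fix a state reached under zero input at the start of the pattern. By Cellina's approximate selection theorem [14, Section 1.12], for every $\varepsilon>0$ there is a locally Lipschitz $F_\varepsilon$ whose graph lies in the $\varepsilon$-neighborhood of the graph of $F$.

Solution sets depend upper semicontinuously on such perturbations [15, §8], and our input family is compact. For small $\varepsilon$, the solutions of $\dot\xi=F_\varepsilon(t,\xi,f(t))$ from the fixed state therefore exist throughout the pattern. For every input in the family, their outputs $z_n$ are within one, in normalized units, of the output of a solution of the inclusion. By the last sentence of Lemma 4, this differential equation satisfies (5). Parts 1–3 apply to it and give (12) again. ∎

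**Corollary 1.** *For the bound $L$ of Theorem 2:*

*(a) no differentiator of either type in that theorem satisfies (2), with a finite $\Gamma$, for all $N\in(0,\bar N]$;*

*(b) for fixed $d\ge8n+9$ and $R\to\infty$, the least loss with $d$ states is $\exp\big((\log R)^{\Theta(1/d)}\big)$, where the constants in $\Theta$ depend only on $n$;*

*(c) a loss of $(\log R)^{O(1)}$ is attainable with $O(\log\log R)$ states, and requires at least $(1-o(1))\log\log R/\log\log\log R$ states.*

*Proof.* For (a), let $R\to\infty$ in (8). For (b) and (c), combine (8) with Theorem 1, taking $p=\lfloor(d-1)/(2n+2)\rfloor-3$ and $p=\lceil\log\log R\rceil$, respectively. ∎

### 3.3. Bounds supplied in real time

Theorem 1 uses its knowledge of $L$ to schedule the filters. The next result shows that this knowledge cannot be replaced by a real-time signal.

**Theorem 3.** *Let $M,T_c,\bar N>0$ and $R\ge2$. Suppose that a differentiator receives the pair $(f,L)$ as its input, and satisfies Definition 1 with respect to this pair. Then, for some smooth $L>0$ with $|\dot L|\le ML$, its loss is at least $cR^{c/(d+1)}$.*

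*Proof.* Let $\Gamma$ bound the loss for all such $L$. Take $K\ge2$, and put $\Theta=2^nK$, $\tau_i=\Theta^{3i}$ and $t^*=\tau_{d+3}$. For $\rho\in[0,1]^{d+2}$, place a spike of mass one at $t^*-1$, and spikes of mass $\rho_iK^i$ at $t^*-\tau_i$ for $1\le i\le d+2$.

Use Lemma 4 with $T=2t^*$, $N^*=K^{d+2}T^n$ and one $\kappa$ for all $\rho$. If $R\ge N^*$, a common time-scale transformation makes (5) available for all the resulting bounds $L^\kappa$.

Apply the zero input until $t^*$. The map $\rho\mapsto(\xi(t^*),L^\kappa(t^*))\in\mathbb R^{d+1}$ is continuous. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points $\rho,\rho'$ of the boundary of the cube. We may assume that $\rho_i=1$ and $\rho_i'=0$ for some $i$. After $t^*$ both bounds equal $L^\kappa(t^*)e^{-\kappa(t-t^*)}$. The input $f(t)=K^i(t-t^*)_+^n/n!$ therefore gives the same output $z_n$ in both cases at time $t^*+h_1$, where $h_1=\Theta\tau_i$.

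For $\rho$, take the spike signal whose $n$-th derivative jumps by $K^i$ at $t^*-\tau_i$. Its distance from $f$ is at most $K^i\tau_i(2h_1)^{n-1}\le K^{i-1}h_1^n$. With window $h_1$, (5) gives $|z_n-K^i|\le2\Gamma'K^{i-1}$.

For $\rho'$, take $y=0$ and the window $h_2=\Theta h_1$. Then $|f|\le K^{i-1}h_2^n$, and the window contains mass at most $2K^{i-1}$. Now (5) gives $|z_n|\le4\Gamma'K^{i-1}$.

Thus $K\le6\Gamma'$. Since $N^*\le K^{C(d+1)}$, we may take $K=R^{1/(C(d+1))}$. If this number is below two, the claim follows from $\Gamma\ge1$. ∎

**Remark 2.** The lower bounds rely on continuity of the state, or on the structure of a differential inclusion. They do not cover algorithms with discontinuous resets triggered by the data. Some restriction is needed for the dimension to be meaningful, because the digits of one real number can encode a whole record.

## 4. Examples and state-of-the-art comparison

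**Example 1.** Let $L>0$ be constant. Once the window lies in $[0,t]$, we have $H=((n+1)!N/L)^{1/(n+1)}$. Then (3) gives $\omega_k\ge cL^{k/(n+1)}N^{1-k/(n+1)}$, which is the order attained by [2] after its transient. The obstruction in Theorem 2 thus comes from the variation of $L$. Large initial errors play no role in it, since its signals start at zero.

Theorem 2 is also consistent with the accuracy asymptotics of [3,4], which concern noise that is small relative to the current value $L(t)$. At our test times, $L(t)$ is very small and the optimal error is determined by earlier values of $L$.

**Example 2.** Let $n=1$ and $L(t)=0.1e^{-t}$, as in the first example of [1]. By (1), $\omega_1(t,N)\le4N/t+0.1e^{-t/2}$, which tends to zero.

After $T_c$, the algorithm of [1] coincides with that of [4]. It is a fixed stable linear filter, perturbed by terms of size $O\big(\sqrt{L(t)}\,(1+|z_0-f|)\big)$. For $y=0$ and $\eta=N\sin t$ after $T_c$, its output converges to a nonzero sinusoid. Its loss is therefore infinite, even at a single noise level. For the same bound, Theorem 1 with $p=2$ gives a differentiator with 21 states and loss at most $2^{C\sqrt{\log R}}$.

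For the bound of Theorem 2, no retuning of [1,4,5] gives a constant loss at all small noise levels. Neither does any finite dynamic extension of the types covered there. The same applies to any finite-dimensional realization, of those types, of a variable-bound version of [6,7].

## 5. Conclusion

A time-varying derivative bound forces a trade-off between memory and accuracy when the noise amplitude is unknown. For bounds known in advance and $d\ge8n+9$ continuous states, the worst-case loss over a noise range of ratio $R$ is $\exp\big((\log R)^{\Theta(1/d)}\big)$. For bounds supplied in real time it is at least a power of $R$.

The exponents in Theorems 1 and 2 differ by a factor of about $2n+2$ for large $d$, and closing this gap remains open. The constants and sampling rates in Theorem 1 have not been optimized for implementation.
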